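\documentclass{svjour3}
\smartqed
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eoproof}{\hfill$\square$}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Limit of Sequential Convex Programming with DC Constraints Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks whether the limit of sequential convex programming (SCP) with DC constraints, also called the convex-concave procedure, can be determined from the data.
We first show that SCP on quadratically constrained problems reproduces, on a shrinking scale, every continuous piecewise linear self-map of a cube with rational data.
This yields a single problem in $15$ variables with a strongly convex quadratic objective, four nonconvex constraints of the form $t\leq y^2$, the Mangasarian--Fromovitz condition and exactly two KKT points. On this problem it is undecidable whether exact SCP, with the natural DC decomposition, converges from a given rational point to the global minimizer. The probability that it does so from a uniformly random feasible point is not computable.
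Next we construct problems with one bilinear constraint on which feasible SCP needs exponentially many iterations whichever decompositions are used, and on which locating its accumulation points is PSPACE-hard for every fixed differentiable decomposition.
In contrast, the DC algorithm for quadratic programs over polytopes has a rational and computable limit when the decomposition is quadratic with a strongly convex first part.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f$, $u_i$ and $v_i$ ($i=1,\dots,m$) be finite convex functions on $\R^n$, and let $\Omega\subset\R^n$ be compact and convex. We study the problem
\begin{equation}\label{eq:P}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\Omega} & f(x)\\
\textrm{s.t.} & g(x):=u(x)-v(x)\leq 0,
\end{array}\right.\tag{P}
\end{equation}
whose feasible set is denoted by $D$. Tran Dinh and Diehl \cite{QD} analyse two methods for it. Their Algorithm~1 takes a subgradient matrix $\Xi^k\in\partial v(x^k)$ and lets $x^{k+1}$ solve
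\begin{equation}\label{eq:sub}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\Omega} & f(x)\\
\textrm{s.t.} & u(x)-v(x^k)-\Xi^k(x-x^k)\leq 0.
\end{array}\right.\tag{$\textrm{P}(x^k)$}
\end{equation}
Their relaxed Algorithm~2 chooses a penalty parameter $\mu=\mu_k$ and, once the slack variables are eliminated, solves
\begin{equation}\label{eq:submu}
\min_{x\in\Omega}~ f(x)+\mu\norm{[u(x)-v(x^k)-\Xi^k(x-x^k)]_+}_1. \tag{$\textrm{P}(x^k;\mu)$}
\end{equation}
We consider both methods without a stopping test.

The convergence theory in \cite{QD} says that, for a strongly convex $f$ and bounded iterates and multipliers, all accumulation points are KKT points. The stated goal, however, is to find minimizers. One would therefore like to know which KKT point is reached, how long this takes, and whether a good DC decomposition can always make it fast. We prove three results on these questions.
\begin{itemize}
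\item[(a)] There is one quadratically constrained problem, satisfying the hypotheses just mentioned, on which the limit of Algorithm~1 cannot be computed from the starting point. The same holds for Algorithm~2 with any $\mu_k\geq2$. There is no computable bound on the time needed to approach the limit, and the success probability of a random start is not computable (Theorems~\ref{th:real} and~\ref{th:undec}). This concerns the natural decomposition and exactly solved subproblems.
\item[(b)] On a family of problems with one bilinear constraint, Algorithm~1 is exponentially slow for all decompositions, even if they change at every iteration. For every fixed differentiable decomposition it solves a PSPACE-complete problem on the way (Theorem~\ref{th:pspace}).
\item[(c)] The phenomenon in (a) does not occur for the DC algorithm (DCA) on a quadratic program over a polytope, if the decomposition is quadratic with a strongly convex first part. There the active set eventually becomes constant, with no nondegeneracy assumption, and the limit can be computed exactly (Theorem~\ref{th:dca}).
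\end{itemize}

\subsection{DC programming and sequential convex programming}
The iteration \ref{eq:sub} appears in \cite{Smola}, and it is widely used together with its penalized version under the name convex-concave procedure \cite{LippBoyd}. Convergence of the whole sequence for semialgebraic data was proved for DCA in \cite{LeThi}, and for related inner approximation methods under a constraint qualification in \cite{BoltePauwels,YuPongLu}. Worst-case bounds for DCA on the number of iterations needed to make a residual small are given in \cite{AKZ,GrattonToint}. Ahmadi and Hall \cite{AhmadiHall} optimize the decomposition in order to speed up the procedure. None of these results identifies the limit or bounds the time at which the iterates come close to it.

\subsection{Complexity of local optimization}
Finding \emph{some} KKT point of a quadratic program over a box is CLS-complete \cite{FGHS1,FGHS2}, even with two negative eigenvalues \cite{Landscape}. Predicting what a \emph{given} method does can be harder. PSPACE-hardness is known for the simplex method \cite{FearnleySavani}, online gradient descent \cite{CRW} and homotopy methods \cite{GPS}. These are the closest predecessors of (b), together with Jarre's exponential lower bound for piecewise linear descent paths \cite{Jarre}.

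Undecidability is known for piecewise linear maps of the plane \cite{KCG,Moore}, for saturated linear systems \cite{BBKT}, for basins of attraction of analytic maps \cite{GracaZhong} and for learning dynamics in games \cite{AFP}. We are not aware of such a result for SCP or DCA. We borrow the encoding of machines from \cite{KCG,Moore}, the idea of computing on a geometrically shrinking scale from \cite{BBKT}, and the representation of a piecewise linear map by a parametric convex program from \cite{HGL}. The new ingredient is a way of making the subproblem \ref{eq:sub} copy the previous iterate exactly into the input of such a program.

\subsection{Notation and definitions}
We write $[\xi]_+:=\max\{\xi,0\}$ componentwise, $\one$ for the vector of ones, $\norm{\cdot}$ for the Euclidean norm, and $N_X(x)$ for the normal cone of a convex set $X$. A map on a polyhedron is called \emph{piecewise linear} (PL) if it is continuous and affine on each of finitely many polyhedra covering its domain, all data being rational. A real number is \emph{computable} if an algorithm approximates it to any prescribed accuracy.

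The \emph{natural decomposition} of a constraint $t-y^2\leq 0$ is $u=t$, $v=y^2$. It is the one given by the spectral rule of \cite{QD}. Convex constraints are placed in $\Omega$ and are never linearized.

\subsection{Optimality condition}
In our examples $f$ and $g$ are smooth. As in \cite{QD}, a point $x\in D$ is called \emph{stationary} if
\begin{equation}\label{eq:FJ}
0\in\lambda_0\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)+N_\Omega(x),\qquad \lambda^Tg(x)=0
\end{equation}
for some nonzero $(\lambda_0,\lambda)\geq0$. It is a \emph{KKT point} if one can take $\lambda_0=1$. The Mangasarian--Fromovitz constraint qualification (MFCQ) holds at $x$ if some $x'\in\Omega$ satisfies $\nabla g_i(x)^T(x'-x)<0$ for all $i$ with $g_i(x)=0$. We use repeatedly that the feasible set of \ref{eq:sub} is a convex subset of $D$, and that it contains $x^k$ when $x^k\in D$.

Section~\ref{sec:examples} introduces the two ingredients of the main construction. Section~\ref{sec:real} combines them, and Section~\ref{sec:undec} derives undecidability. Sections~\ref{sec:pspace} and~\ref{sec:dca} prove (b) and (c), and each can be read on its own.

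\section{Motivating examples}\label{sec:examples}

\subsection{A subproblem that copies the previous iterate}
Consider the following problem in four scalar variables:
\begin{equation*}
\min~ s\quad\textrm{s.t.}\quad p=2y,\quad (p-y)^2\leq s,\quad y^2\leq s+t,\quad t\leq y^2.
\end{equation*}
At $y^k=b$ the last constraint is replaced by $t\leq 2by-b^2$, so that $s\geq (b-y)^2$. The subproblem therefore minimizes $\max\{(p-y)^2,(b-y)^2\}$ subject to $p=2y$. Its solution is $y=b/2$ and $p=b$.

Thus the variable $p$ is an exact copy of the previous iterate. For $b\neq0$ the solution lies at a kink of the objective, so it does not move when small terms are added. In Section~\ref{sec:real} we use such terms to compute the next $y$ as a prescribed function of $p$.

\subsection{A piecewise linear map that runs a machine}
The next lemma is essentially the construction of \cite{KCG,Moore}. We include the proof because we need whole rectangles of initial points.

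\begin{lemma}\label{le:machine}
There are a PL map $T:[-1,1]^2\to[-1,1]^2$ and an algorithm that assigns to each instance $e$ of the halting problem a rational rectangle $U_e\subset[-1,0)\times[-1,1]$ with nonempty interior, such that the following holds. For every $z\in U_e$, some iterate $T^k(z)$ has a positive first coordinate if and only if $e$ halts.
\end{lemma}

\begin{proof}
Take a universal deterministic machine with two stacks and one halting state, different from its initial state \cite{HU}. Each stack ends with a marker that is never removed. In a nonhalting state $\mathsf{q}$ with top symbols $\mathsf{a},\mathsf{b}$, the machine enters a state $\mathsf{q}'$ and replaces these symbols by possibly empty words $\mathsf{a}',\mathsf{b}'$.

Let $J:=[-1,1]$. To each state or symbol $\mathsf{c}$ assign an increasing rational affine map $\phi_{\mathsf{c}}:J\to J$. Choose the images pairwise disjoint, with that of the halting state in $(0,1]$ and all others in $[-1,0)$. For a word put $\phi_{\mathsf{c}_1\cdots\mathsf{c}_l}:=\phi_{\mathsf{c}_1}\circ\dots\circ\phi_{\mathsf{c}_l}$. Encode the configuration with state $\mathsf{q}$ and stacks $\mathsf{A},\mathsf{B}$ by the rectangle $\phi_{\mathsf{qA}}(J)\times\phi_{\mathsf{B}}(J)$.

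For nonhalting $\mathsf{q}$, the finitely many rectangles $\phi_{\mathsf{qa}}(J)\times\phi_{\mathsf{b}}(J)$ are pairwise disjoint. On each of them set
\begin{equation*}
T(z):=\big(\phi_{\mathsf{q}'\mathsf{a}'}(\phi_{\mathsf{qa}}^{-1}(z_1)),~\phi_{\mathsf{b}'}(\phi_{\mathsf{b}}^{-1}(z_2))\big).
\end{equation*}
To extend $T$, triangulate the grid cut out of $J^2$ by the lines through the sides of these rectangles, send the grid points outside the rectangles to $0$, and interpolate linearly. Then $T$ maps the rectangle of each nonhalting configuration onto that of its successor. Let $U_e$ be the rectangle of the initial configuration.
\eoproof
\end{proof}

\section{The SCP algorithm as a piecewise linear dynamical system}\label{sec:real}
Fix $d\geq1$, the cube $I:=[-1,1]^d$ and a PL map $T:I\to I$. Put $r:=d+1$. For $y\in\R^r$ and $z\in\R^d$ let
\begin{equation*}
a(y):=\frac1r\sum_{i=1}^ry_i,\qquad \pi(y):=(y_i-a(y))_{i=1}^d,\qquad Ez:=\Big(z_1,\dots,z_d,-\sum_{j=1}^dz_j\Big).
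\end{equation*}
Then $y=a(y)\one+E\pi(y)$, and $\norm{Ez}_\infty\leq d$ on $I$.

Choose a nonnegative PL function $\psi$ on $I$ such that $\psi-\frac12\sigma^TET$ is convex for every $\sigma\in\{-1,1\}^r$. One can take a large multiple of $\sum_j|l_j|$, where the affine functions $l_j$ define the facets of the pieces of $T$. Indeed, the jump of the gradient of $\sigma^TET$ across such a facet is a multiple of $\nabla l_j$.

For a parameter $0<\varepsilon\leq 1/(3d)$ consider the polyhedral cone
\begin{equation*}
\Lambda:=\{y~|~\norm{\pi(y)}_\infty\leq\varepsilon a(y)\}=\{\alpha(\one+\varepsilon Ez)~|~\alpha\geq0,~z\in I\}.
\end{equation*}
Its points satisfy $0\leq y_i\leq 2a(y)$. For $y=\alpha(\one+\varepsilon Ez)$ define
\begin{equation}\label{eq:S}
S(y):=\frac{\alpha}{2}\big(\one+\varepsilon ET(z)\big),\qquad \omega(y):=\alpha\big(1+\varepsilon\psi(z)\big).
\end{equation}
Up to linear terms that do not depend on $\varepsilon$, these maps are the compositions of $y\mapsto(\varepsilon a(y),\pi(y))$ with the fixed PL maps $(\gamma,\gamma z)\mapsto\frac12\gamma ET(z)$ and $(\gamma,\gamma z)\mapsto\gamma\psi(z)$. Hence there is an integer $L\geq1$, \emph{independent of $\varepsilon$}, such that on $\Lambda$
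\begin{equation}\label{eq:L}
\norm{S(y)-S(y')}_1+|\omega(y)-\omega(y')|\leq L\norm{y-y'}_1,\qquad a(y)\leq\omega(y)\leq La(y).
\end{equation}
We now fix the constants
\begin{equation}\label{eq:const}
\delta:=\frac{1}{8L^2},\qquad c:=\frac{\delta}{15L},\qquad \varepsilon:=\frac{c}{8d},\qquad \rho:=\frac{c}{8L}.
\end{equation}
Let $C$ be the set of all $(y,p,h,s,t)\in\R^r\times\R^r\times\R\times\R^r\times\R^r$ with
\begin{equation}\label{eq:C}
\begin{cases}
y,p\in\Lambda,\qquad 2a(y)\leq a(p),\qquad \norm{y-S(p)}_1+\omega(p)\leq h,\\
(p_i-y_i)^2\leq s_i,\qquad y_i^2\leq s_i+t_i\qquad(i=1,\dots,r).
\end{cases}
\end{equation}
The perspective of a convex function is convex, so $\omega-\sigma^TS$ is convex for every sign vector $\sigma$. Consequently
\begin{equation*}
\norm{y-S(p)}_1+\omega(p)=\max_{\sigma}\{\sigma^Ty+\omega(p)-\sigma^TS(p)\}
\end{equation*}
is convex and PL. The first line of \eqref{eq:C} is therefore a finite system of rational linear inequalities, and $C$ is convex.

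For $b\in\Lambda$ define a point of $C$ by
\begin{equation}\label{eq:target}
\bar y:=S(b),\quad \bar p:=b,\quad \bar h:=\omega(b),\quad \bar s_i:=(b_i-\bar y_i)^2,\quad \bar t_i:=2b_i\bar y_i-b_i^2.
\end{equation}
The following lemma shows that this point is a sharp minimizer once the constraints $t_i\leq y_i^2$ are linearized at $b$.

\begin{lemma}\label{le:sharp}
Let $b\in\Lambda$ and $\alpha:=a(b)$. Suppose that $(y,p,h,s,t)\in C$ satisfies $t_i\leq 2b_iy_i-b_i^2$ for all $i$. Then
\begin{equation}\label{eq:sharp}
\sum_{i=1}^r(s_i-\bar s_i)+2\delta\bar h(h-\bar h)\geq c\,\Theta,
\end{equation}
where $\Theta:=\norm{s-\bar s}_1+\norm{t-\bar t}_1+\alpha\big(\norm{y-\bar y}_1+\norm{p-\bar p}_1+|h-\bar h|\big)$.
\end{lemma}

\begin{proof}
Put $P:=\norm{p-b}_1$ and $H:=h-\omega(p)\geq\norm{y-S(p)}_1$. By \eqref{eq:L},
\begin{equation}\label{eq:PH}
\norm{y-\bar y}_1\leq H+LP,\qquad |h-\bar h-H|\leq LP.
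\end{equation}
Let $\Delta_i:=b_i-\bar y_i$, so that $\bar s_i=\Delta_i^2$. From \eqref{eq:S} we get $|2\Delta_i-\alpha|\leq3d\varepsilon\alpha\leq\alpha$.

The constraints give $s_i\geq(p_i-y_i)^2$ and $s_i\geq y_i^2-t_i\geq(b_i-y_i)^2$. Bounding both squares from below by the tangent at $\Delta_i$, we obtain
\begin{equation}\label{eq:s}
s_i-\bar s_i=2\Delta_i\nu_i+\kappa_i,\qquad \nu_i:=[p_i-b_i]_+-(y_i-\bar y_i),\qquad\kappa_i\geq0.
\end{equation}
Since $[\xi]_+=\frac12(|\xi|+\xi)$ and $a(\bar y)=\frac12a(b)$, we have
\begin{equation*}
\sum_{i=1}^r\nu_i=\frac P2+r\Big(\frac{a(p)}2-a(y)\Big)\geq\frac P2,\qquad \norm{\nu}_1\leq 2L(P+H).
\end{equation*}
It follows that
\begin{equation*}
\sum_{i=1}^r(s_i-\bar s_i)\geq\norm{\kappa}_1+\frac{\alpha P}{2}-6dL\varepsilon\alpha(P+H).
\end{equation*}
Moreover, $\alpha\leq\bar h\leq L\alpha$ and \eqref{eq:PH} yield
\begin{equation*}
2\delta\bar h(h-\bar h)\geq 2\delta\alpha H-2\delta L^2\alpha P=2\delta\alpha H-\frac{\alpha P}4.
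\end{equation*}
As $2\delta\leq\frac14$ and $6dL\varepsilon\leq\delta$, the left-hand side of \eqref{eq:sharp} is at least $\norm{\kappa}_1+\delta\alpha(P+H)$.

It remains to bound $\Theta$. By \eqref{eq:PH}, its last term is at most $3L\alpha(P+H)$. By \eqref{eq:s}, $\norm{s-\bar s}_1\leq\norm{\kappa}_1+4L\alpha(P+H)$. Using $\bar s_i+\bar t_i=\bar y_i^2$, we also find
\begin{equation*}
2\bar y_i(y_i-\bar y_i)-(s_i-\bar s_i)\leq t_i-\bar t_i\leq 2b_i(y_i-\bar y_i),
\end{equation*}
so $\norm{t-\bar t}_1\leq\norm{s-\bar s}_1+4L\alpha(P+H)$. Altogether $\Theta\leq2\norm{\kappa}_1+15L\alpha(P+H)$, and \eqref{eq:sharp} follows from the choice of $c$.
\eoproof
\end{proof}

We add two scalar variables $q$ and $w$. They act as a switch, which is triggered when $\ell(y):=y_1-a(y)$ becomes positive. Note that $\ell(\alpha(\one+\varepsilon Ez))=\varepsilon\alpha z_1$. Write $x=(y,p,h,s,t,q,w)\in\R^{4d+7}$, and let $\Omega$ be the compact convex set given by \eqref{eq:C} and
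\begin{equation*}
a(p)\leq1,\qquad h\leq L+r+1,\qquad |s_i|,|t_i|,|w|\leq5,\qquad \ell(y)\leq q\leq1.
\end{equation*}
On $\Omega$ we have $y_i\in[0,1]$ and $q\in[-1,1]$. The problem associated with $T$ is
\begin{equation}\label{eq:PT}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\Omega} & f(x):=\displaystyle\sum_{i=1}^rs_i-w+\delta h^2+\rho\norm{x}^2\\
\textrm{s.t.} & t_i\leq y_i^2~~(i=1,\dots,r),\qquad w\leq q^2.
\end{array}\right.\tag{$\textrm{P}_T$}
\end{equation}
Let $x^*$ be the point with $q=w=1$ and all other coordinates zero.

\begin{theorem}\label{th:real}
Let $T:I\to I$ be a PL map, and use the natural decomposition of the $d+2$ DC constraints of \eqref{eq:PT}. Then:
\begin{itemize}
\item[(i)] For every $x^k\in\Omega$, the subproblem \ref{eq:sub} has a strictly feasible point and a unique solution, with multipliers that can be chosen in $[0,2]$. This solution is also the unique solution of \ref{eq:submu} for every $\mu\geq2$, and it is rational if $x^k$ is.
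\item[(ii)] If $x^0\in\Omega$ and $y^0=\alpha(\one+\varepsilon Ez)$ with $z\in I$, then
\begin{equation*}
y^k=2^{-k}\alpha\big(\one+\varepsilon ET^k(z)\big)\qquad\textrm{for all } k\geq0.
\end{equation*}
\item[(iii)] If $q^0>0$, or if $\ell(y^k)>0$ for some $k$, then $x^k\to x^*$. Otherwise $x^k\to0$. In both cases the distance to the limit is $O(2^{-k})$.
\item[(iv)] MFCQ holds at every feasible point. The KKT points are exactly $0$ and $x^*$, and $x^*$ is the only global minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
For $z\in\textrm{int}\,I$ consider the points
\begin{equation}\label{eq:slater}
\begin{gathered}
y=\tfrac14(\one+\varepsilon Ez),\qquad p=\tfrac34\one,\qquad h=L+r+\tfrac12,\\
s_i=\tfrac92,\qquad t_i=-2,\qquad \ell(y)<q<1,\qquad w=-4.
\end{gathered}
\end{equation}
They lie in $\textrm{int}\,\Omega$ and satisfy the DC constraints strictly. They also satisfy strictly the linearizations at any point of $\Omega$, because the tangents of $y_i^2$ are at least $-1$ on $\Omega$ and those of $q^2$ are at least $-3$. This gives strict feasibility in (i) and MFCQ in (iv).

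\emph{The candidate solution.}
Fix $x^k\in\Omega$ and put $b:=y^k$, $\alpha_k:=a(b)$ and $l(q):=2q^kq-(q^k)^2$. Define $\bar y,\bar p,\bar h,\bar s,\bar t$ by \eqref{eq:target}. Let $\bar q$ minimize the strongly convex quadratic
\begin{equation*}
\varphi(q):=-l(q)+\rho\, l(q)^2+\rho q^2
\end{equation*}
over $[\ell(\bar y),1]$, and put $\bar w:=l(\bar q)$. We have $|\bar s_i|,|\bar t_i|\leq1$ and $|\bar w|\leq3$. The resulting point $\bar x$ lies in $\Omega$ and satisfies all linearized constraints with equality. Since $\rho\leq\frac1{12}$, for $|q|\leq1$ we have
\begin{equation}\label{eq:phi}
\varphi'(q)=-2q^k\big(1-2\rho\,l(q)\big)+2\rho q,\qquad \tfrac12\leq1-2\rho\,l(q)\leq\tfrac32.
\end{equation}

\emph{Optimality.}
Let $x\in\Omega$, and denote its violations by $\beta_i:=[t_i-2b_iy_i+b_i^2]_+$ and $\beta_0:=[w-l(q)]_+$. Obtain $x'$ from $x$ by setting $t_i':=t_i-\beta_i$, $s_i':=s_i+\beta_i$ and $w':=w-\beta_0$. Then $(y,p,h,s',t')$ satisfies the hypotheses of Lemma~\ref{le:sharp}, $w'\leq l(q)$, and
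\begin{equation}\label{eq:viol}
\nabla f(\bar x)^T(x'-x)=(1-2\rho\bar w)\beta_0+\sum_{i=1}^r(1+2\rho\bar s_i-2\rho\bar t_i)\beta_i\leq2\sum_{i=0}^r\beta_i.
\end{equation}
We claim that $\nabla f(\bar x)^T(x'-\bar x)\geq0$. Let $\Theta$ be the quantity of Lemma~\ref{le:sharp} for $x'$, and split $f$ into three parts.

The terms $\sum_is_i+\delta h^2$ contribute at least $c\Theta$, by that lemma. The term $\rho\norm{(y,p,h,s,t)}^2$ contributes at least $-4\rho L\Theta=-\frac c2\Theta$, because $0\leq\bar y_i,\bar p_i\leq2\alpha_k$, $0\leq\bar h\leq L\alpha_k$ and $|\bar s_i|,|\bar t_i|\leq1$. The switch contributes
\begin{equation*}
(2\rho\bar w-1)(w'-\bar w)+2\rho\bar q(q-\bar q)\geq\varphi'(\bar q)(q-\bar q).
\end{equation*}
If $\varphi'(\bar q)<0$, then $\bar q=1\geq q$. So the right-hand side is nonnegative unless $\varphi'(\bar q)>0$. In that case $\bar q=\ell(\bar y)\leq\varepsilon\alpha_k$ and $q-\bar q\geq\ell(y-\bar y)\geq-\norm{y-\bar y}_1$. Since $q^k\geq\ell(b)\geq-\varepsilon\alpha_k$, formula \eqref{eq:phi} then gives $\varphi'(\bar q)\leq4\varepsilon\alpha_k$. Thus the switch always contributes at least $-4\varepsilon\Theta\geq-\frac c2\Theta$, which proves the claim.

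By the claim, \eqref{eq:viol} and the convexity of $f$,
\begin{equation*}
f(x)+2\sum_{i=0}^r\beta_i\geq f(\bar x)\qquad\textrm{for all }x\in\Omega.
\end{equation*}
Hence $\bar x$ solves \ref{eq:sub} and, for $\mu\geq2$, also \ref{eq:submu}. It is unique by strong convexity. The optimality condition for $\mu=2$ provides multipliers in $[0,2]$, and rationality is clear from the formulas. This proves (i). Statement (ii) follows from $y^{k+1}=S(y^k)$.

\emph{The limit.}
By (ii) and \eqref{eq:target}, the components $y^k,p^k,h^k,s^k,t^k$ are $O(2^{-k})$. If $q^k>0$, then \eqref{eq:phi} gives $\varphi'(q)<0$ for $-1\leq q\leq\min\{1,2q^k\}$, so $q^{k+1}\geq\min\{1,2q^k\}$. After finitely many further steps, $q=w=1$. Since $q^k\geq\ell(y^k)$, this covers the first case of (iii).

If $q^k\leq0$, then $\varphi'(q)>0$ for $0<q\leq1$, so $q^{k+1}\leq[\ell(y^{k+1})]_+$. In the second case of (iii), induction therefore gives $\ell(y^k)\leq q^k\leq0$ for all $k$. Thus $q^k$ and $w^k$ are $O(2^{-k})$ as well.

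Finally, condition \eqref{eq:FJ} with $\lambda_0=1$ at a point $x\in D$ is the KKT system of the convex problem $\textrm{P}(x)$ at $x$. By (i), the KKT points are thus the fixed points of the iteration. The formulas show that $0$ and $x^*$ are fixed, and (iii) shows that no other point is. A global minimizer $x$ exists by compactness. It solves $\textrm{P}(x)$ and is therefore fixed. Since $f(x^*)=2\rho-1<0=f(0)$, it equals $x^*$.
\eoproof
\end{proof}

\begin{remark}
Take $d=1$ and the tent map $T(z)=1-2|z|$. The iterates then converge linearly, while the directions $y^k/\norm{y^k}$ move chaotically. This differs sharply from analytic gradient flows, for which the direction of approach always has a limit \cite{KMP}.
\end{remark}

\section{Undecidability of the limit of the SCP algorithm}\label{sec:undec}
Applying Theorem~\ref{th:real} to the map of Lemma~\ref{le:machine} gives the main result.

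\begin{theorem}\label{th:undec}
There is a problem \eqref{eq:P} in $\R^{15}$ with rational data and the following properties. Its objective is a strongly convex quadratic. The set $\Omega$ is defined by linear inequalities and six convex quadratic inequalities, and there are four DC constraints, each of the form $t\leq y^2$. MFCQ holds on $D$, and the only KKT points are $0$ and the unique global minimizer $x^*$.

With the natural decomposition, Algorithm~1 and Algorithm~2 with any parameters $\mu_k\geq2$ generate the same sequence from each $x^0\in D$. This sequence converges to a point $x^\infty\in\{0,x^*\}$. Let $B:=\{x^0\in D~|~x^\infty=x^*\}$. Then:
\begin{itemize}
\item[(i)] From an instance $e$ of the halting problem one can compute an open ball $V_e\subset D$, with rational centre and radius, such that $V_e\subset B$ if $e$ halts and $V_e\cap B=\emptyset$ otherwise. In particular, it is undecidable whether a given rational $x^0\in\textrm{\rm int}\,D$ belongs to $B$.
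\item[(ii)] No computable function of the rational point $x^0\in D$ bounds the first $k$ for which $f(x^k)\leq f(x^\infty)+\frac12$.
\item[(iii)] The number $\textrm{\rm vol}(B)/\textrm{\rm vol}(D)$ is not computable.
\end{itemize}
\end{theorem}

\begin{proof}
Take \eqref{eq:PT} with $d=2$ and $T$ from Lemma~\ref{le:machine}. The assertions preceding (i) are contained in Theorem~\ref{th:real}.

(i) Let $z$ be the centre of $U_e$. Take the point \eqref{eq:slater} with $q=\ell(y)/2$, which is allowed because $\ell(y)=\varepsilon z_1/4<0$. All points of a small ball around it lie in $D$ and satisfy
\begin{equation*}
q<0,\qquad a(y)>0,\qquad \pi(y)/(\varepsilon a(y))\in U_e.
\end{equation*}
A suitable radius is found by repeated halving, since these conditions can be tested by Tarski's decision procedure. By Theorem~\ref{th:real}(ii)--(iii) and Lemma~\ref{le:machine}, a point of this ball belongs to $B$ if and only if $e$ halts.

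(ii) The values $f(x^k)$ are rational, computable from $x^0$, and nonincreasing. If $x^\infty=0$, they are all nonnegative. If $x^\infty=x^*$, then $f(x^\infty)+\frac12<0$. With a computable bound $k$, the sign of $f(x^k)$ would therefore decide membership in $B$, contrary to (i).

(iii) Let $B_k$ be the set of $x^0\in D$ such that $q^0>0$ or $\ell(S^j(y^0))>0$ for some $j\leq k$. These sets increase to $B$. They are bounded and semialgebraic, with descriptions computable from $k$. The volume of such a set can be computed to any accuracy: its boundary has measure zero, and one can decide which cubes of a grid lie in it and which meet it. In particular, $\textrm{vol}(D)$ is computable.

Suppose that $\textrm{vol}(B)$ were computable. Given $e$, we could search for an index $k$ with $\textrm{vol}(B)-\textrm{vol}(B_k)<\textrm{vol}(V_e)$, and the search would terminate. If $e$ halts, then $V_e\subset B$, and $V_e$ must meet $B_k$. If $e$ does not halt, then $V_e$ misses $B_k$. Testing whether $V_e\cap B_k$ is empty would thus solve the halting problem.
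\eoproof
\end{proof}

\begin{remark}({\it Stopping tests}).
On the balls $V_e$ the steps decrease like $2^{-k}$ for as long as the machine runs. If it halts, the switch then carries the iterates a distance of about $\sqrt2$ to a better point. By (i), no stopping rule that is an algorithm and always terminates can guarantee an output within distance $\frac12$ of the limit.
\end{remark}

\begin{remark}({\it Scope}).
The simulation tolerates perturbations of the starting point, as (i) shows. We do not claim that it survives perturbations of the problem data, rounding errors, or a change of the decomposition. The origin is a degenerate KKT point, at which the active gradients are linearly dependent.
\end{remark}

\section{The SCP algorithm with an arbitrary DC decomposition}\label{sec:pspace}
We now give a hardness result that does not rely on a particular decomposition. The problems have a linear objective, linear constraints and one indefinite quadratic constraint, so they belong to the first test class of \cite{QD}. The quadratic constraint is a relaxed complementarity condition of the type used in \cite{Scholtes}.

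We start from the following PSPACE-complete problem \cite{Bennett,Eppstein}. The input is a reversible Boolean circuit computing a permutation $\Gamma$ of $\{0,1\}^d$, a string $c_0$ and an integer $N\geq1$ in binary. With $c_j:=\Gamma^j(c_0)$, the task is to find the first bit of $c_{2N}$. Reversing the circuit gives a circuit for $\Gamma^{-1}$.

Define a continuous path $\gamma:[0,6N]\to[0,1]^{2d}$ by
\begin{equation*}
\gamma(\tau):=\begin{cases}(c_{2j},c_{2j+1}) & \textrm{for }\tau\in[6j,6j+2],\\ (c_{2j+2},c_{2j+1}) & \textrm{for }\tau\in[6j+3,6j+5],\end{cases}
\end{equation*}
and by linear interpolation elsewhere.

A \emph{network} with inputs $z\in\R^{2d}$ and $\tau\in\R$ is a list of gates $p_i=[\xi_i]_+$ ($i=1,\dots,G$), where $\xi_i$ is a rational affine function of $z,\tau,p_1,\dots,p_{i-1}$. A sublist $p_{\textrm{out}}$ of $2d$ gates is its output. A \emph{chain} is a sequence that starts at some input $z_j$ and continues through gates, each member occurring in the argument of the next. For given inputs, gate $i$ is \emph{blocked} if $\xi_i\leq-1$.

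\begin{lemma}\label{le:network}
One can construct in polynomial time a network such that, on the input $(\gamma(\tau),\tau)$ with $\tau\in[0,6N]$, the output is $\gamma(\tau)$, every chain ending at an output gate contains a blocked gate, and one designated gate has the value $\textrm{\rm dist}(\tau,2\mathbf{Z})$.
\end{lemma}

\begin{proof}
Absolute values and maxima can be expressed by gates. For $\zeta\in[0,6\cdot2^J]$, apply the maps $\zeta\mapsto|\zeta-6\cdot2^i|$ for $i=J-1,\dots,0$, followed by $\zeta\mapsto3-|\zeta-3|$. The result is $\textrm{dist}(\zeta,6\mathbf{Z})$. Every continuous $6$-periodic function that is affine between consecutive integers is a linear combination of the functions $[1-\textrm{dist}(\tau+j,6\mathbf{Z})]_+$, $j=0,\dots,5$. It is therefore computed on $[0,6N]$ by $O(1+\log N)$ gates.

This applies to $\textrm{dist}(\tau,2\mathbf{Z})$. It also applies to the functions $\theta$ and $\chi$ whose values at $0,\dots,5$ are $(0,0,0,1,1,1)$ and $(2,0,0,0,0,2)$, and to their shifts by $3$.

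Write $z=(z^{\textrm{I}},z^{\textrm{II}})$. Apply $\zeta\mapsto[1-[2-3\zeta]_+]_+$ to each input, and call the results $A^{\textrm{I}},A^{\textrm{II}}\in[0,1]^d$. This map fixes $0$ and $1$, and at either of these values one of its two gates is blocked. Implement $\Gamma^{\pm1}$ with the operations $1-\zeta$ and $[\zeta+\zeta'-1]_+$, which preserve $[0,1]$. Put, componentwise,
\begin{equation*}
M(A,\vartheta):=[\Gamma^{-1}(A)-\vartheta]_++[\Gamma(A)-1+\vartheta]_+.
\end{equation*}
For $\vartheta\in[0,1]$ this lies in $[0,1]^d$, and for Boolean $A$ it equals $(1-\vartheta)\Gamma^{-1}(A)+\vartheta\Gamma(A)$. Let
\begin{equation*}
F^{\textrm{I}}:=\big(A^{\textrm{I}},M(A^{\textrm{I}},\theta(\tau-3))\big),\qquad F^{\textrm{II}}:=\big(M(A^{\textrm{II}},\theta(\tau)),A^{\textrm{II}}\big),
\end{equation*}
and take as output $\max\{[F^{\textrm{I}}-\chi(\tau-3)]_+,[F^{\textrm{II}}-\chi(\tau)]_+\}$.

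Now let $z=\gamma(\tau)$. If $\tau\in[0,5]$ modulo $6$, then $z^{\textrm{II}}$ is Boolean and $F^{\textrm{II}}=\gamma(\tau)$. Every chain from $z^{\textrm{II}}$ to an output is then blocked within its first two gates. If $\tau\in[5,6]$ modulo $6$, then $\chi(\tau)=2$, and the gates $[F^{\textrm{II}}-\chi(\tau)]_+$ are blocked. In both cases $[F^{\textrm{II}}-\chi(\tau)]_+\leq\gamma(\tau)$, with equality for $\tau\in[1,4]$ modulo $6$. The same statements, shifted by $3$, hold for $z^{\textrm{I}}$ and $F^{\textrm{I}}$. Since $[1,4]$ and $[4,7]$ cover a period, the output is $\gamma(\tau)$.
\eoproof
\end{proof}

Let $W\geq2$ be an integer that bounds, for each $i$, the sum of the absolute values of the coefficients of $\xi_i$, including the constant term. Put $\eta:=(2W)^{-2G-2}$. In the variables $x=(z,\tau,p,q)$ consider
\begin{equation}\label{eq:PG}
\left\{\begin{array}{cl}
\min & f(x):=1-\tau/(6N)\\
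\textrm{s.t.} & g(x):=p^Tq-\eta^2\leq0,\\
& p_i-q_i=\xi_i(z,\tau,p),\quad 0\leq p_i,q_i\leq6NW^G+1\quad(i=1,\dots,G),\\
& z=p_{\textrm{out}},\quad 0\leq\tau\leq6N.
\end{array}\right.\tag{$\textrm{P}_\Gamma$}
\end{equation}
The last two lines define the polytope $\Omega$. Evaluating the network on $(\gamma(\tau),\tau)$ gives arguments $\xi_i(\tau)$ with $|\xi_i(\tau)|\leq6NW^G$. With $p_i(\tau):=[\xi_i(\tau)]_+$ and $q_i(\tau):=[-\xi_i(\tau)]_+$ we obtain a feasible point $x(\tau)$ that depends continuously on $\tau$. We start from $x^0:=x(0)$. Both \eqref{eq:PG} and $x^0$ are computed in polynomial time.

\begin{theorem}\label{th:pspace}
Apply Algorithm~1 to \eqref{eq:PG} from $x^0$. Then:
\begin{itemize}
\item[(i)] For arbitrary DC decompositions of $g$, which may change with $k$, MFCQ holds at all iterates and accumulation points, and $f(x^k)\geq1-k/(2N)$.
\item[(ii)] For every fixed decomposition with differentiable $v$, we have $f(x^k)\to0$. At every accumulation point, $z_1$ is within $\frac1{16}$ of the first bit of $c_{2N}$.
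\end{itemize}
Consequently, however a differentiable decomposition is chosen for each instance, it is PSPACE-hard to compute a point within distance $\frac14$ of an accumulation point of Algorithm~1.
\end{theorem}

\begin{proof}
Let $\textrm{err}(x):=\norm{p-p(\tau)}_\infty$. On $\Omega$ this also bounds $\norm{z-\gamma(\tau)}_\infty$. Define
\begin{equation*}
D_0:=\{x\in D~|~\textrm{err}(x)\leq(2W)^{-1}\}.
\end{equation*}
Fix $x\in D_0$. Below, ``blocked'' refers to the input $(\gamma(\tau),\tau)$. Call a gate \emph{shielded} if every chain ending at it contains a blocked gate. The output gates are shielded. The argument of a shielded gate that is not blocked involves only $\tau$ and shielded gates.

\emph{The set $D_0$ is open and closed in $D$.}
We have $p_i=[\xi_i]_++m_i$ with $m_i:=\min\{p_i,q_i\}\in[0,\eta]$. At a blocked gate $\xi_i\leq-\frac12$, so $p_i\leq\eta$ and $q_i\geq\frac12$. At any gate, the error $|p_i-p_i(\tau)|$ is at most $\eta$ plus $W$ times the largest error among its predecessors. By induction, a shielded gate $i$ has error at most $(2W)^i\eta$. Hence $\norm{z-\gamma(\tau)}_\infty\leq(2W)^G\eta$. A second induction over all gates gives
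\begin{equation}\label{eq:err}
\textrm{err}(x)\leq(2W)^{2G}\eta=(2W)^{-2}\leq\tfrac1{16}.
\end{equation}
Since $\textrm{err}$ is continuous and $(2W)^{-2}<(2W)^{-1}$, the claim follows. The estimate also shows that the upper bounds on $p$ and $q$ are inactive on $D_0$.

\emph{A feasible direction.}
Put $\dot\tau:=1$ if $\tau<6N$ and $\dot\tau:=0$ otherwise. Given $\dot z\in\R^{2d}$, let $\dot\xi_i$ be the linear part of $\xi_i$ applied to $(\dot z,\dot\tau,\dot p)$, and define recursively
\begin{equation*}
\dot p_i:=\begin{cases}\dfrac{p_i}{p_i+q_i}\,\dot\xi_i-m_i & \textrm{if }p_i+q_i>0,\\[1.5ex] [\dot\xi_i]_+ & \textrm{otherwise,}\end{cases}\qquad \dot q_i:=\dot p_i-\dot\xi_i.
\end{equation*}
As a function of $\dot\xi_i$, the value $\dot p_i$ is $1$-Lipschitz, and it is $2\eta$-Lipschitz at a blocked gate. By induction, $\dot p_i$ is $W^i$-Lipschitz in $\dot z$ for the maximum norm, and $2\eta W^i$-Lipschitz if the gate is shielded. Thus $\dot z\mapsto\dot p_{\textrm{out}}$ is a contraction. Let $\dot z$ be its fixed point.

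The resulting direction $\dot x$ preserves the linear equations. Moreover $\dot p_i\geq0$ if $p_i=0$, and $\dot q_i\geq0$ if $q_i=0$. Hence $x+\sigma\dot x\in\Omega$ for small $\sigma>0$. Also
\begin{equation}\label{eq:dir}
\nabla g(x)^T\dot x=\sum_{i=1}^G\big((p_i+q_i)\dot p_i-p_i\dot\xi_i\big)=-\sum_{i=1}^G(p_i+q_i)m_i\leq-p^Tq.
\end{equation}
This is negative when $g(x)=0$, so MFCQ holds on $D_0$.

\emph{Proof of (i).}
For every decomposition, the segment $[x^k,x^{k+1}]$ lies in $D$. By connectedness and induction, it lies in $D_0$. Suppose that $\tau^{k+1}-\tau^k\geq3$. Then $\tau$ takes three consecutive integer values on the segment. At these points the designated gate of Lemma~\ref{le:network} is within $\frac1{16}$ of $(0,1,0)$ or of $(1,0,1)$, by \eqref{eq:err}. This is impossible for a coordinate that varies affinely along the segment. Therefore $\tau^k\leq3k$.

\emph{Proof of (ii).}
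The sequence $\tau^k$ is nondecreasing. Let $x\in D_0$ be an accumulation point, so that its component $\tau$ equals $\lim_k\tau^k$. Suppose that $\tau<6N$. By \eqref{eq:dir}, for small $\sigma>0$ the point $x':=x+\sigma\dot x\in\Omega$ satisfies
\begin{equation*}
u(x')-v(x)-\nabla v(x)^T(x'-x)=g(x)+\sigma\nabla g(x)^T\dot x+o(\sigma)<0.
\end{equation*}
A differentiable convex function has a continuous gradient. Hence $x'$ is feasible for \ref{eq:sub} whenever $x^k$ is close to $x$. For such $k$ we get $\tau^{k+1}\geq\tau+\sigma$, a contradiction. Thus $\tau=6N$, and \eqref{eq:err} with $\gamma(6N)=(c_{2N},c_{2N+1})$ completes the proof.
\eoproof
\end{proof}

\begin{remark}
For a fixed $\Gamma$ and $N=2^J$, problem \eqref{eq:PG} has $O(J)$ variables, and at least $2^J$ iterations are needed to halve the optimality gap. The proof of (i) uses only that $x^{k+1}$ is feasible for \ref{eq:sub}. The bound therefore also holds with proximal terms and with inexact feasible solutions of the subproblems.
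\end{remark}

\section{The DC algorithm with linear constraints}\label{sec:dca}
For comparison, let $\Omega$ be a polytope and $f(x)=\frac12x^TUx-\frac12x^TVx-b^Tx$, where $U$ is symmetric positive definite and $V$ is symmetric positive semidefinite. Throughout this section we use the inner product $\langle x,x'\rangle:=x^TUx'$. Norms, gradients, normal cones and the projections $\Pi_X$ refer to it. DCA then reads
\begin{equation}\label{eq:dca}
x^{k+1}=\Pi_\Omega(Mx^k+b'),\qquad M:=U^{-1}V,\quad b':=U^{-1}b,
\end{equation}
where $M$ is self-adjoint and positive semidefinite. We use two known facts.
\begin{itemize}
\item[(F1)] Let $\varphi$ be quadratic, let $X$ be compact, convex and semialgebraic, and let $\{x^k\}\subset X$. Suppose that there are $c_1,c_2>0$ such that, for all $k$,
\begin{gather*}
\varphi(x^{k+1})\leq\varphi(x^k)-c_1\norm{x^{k+1}-x^k}^2,\\
\textrm{dist}\big(0,\nabla\varphi(x^{k+1})+N_X(x^{k+1})\big)\leq c_2\norm{x^{k+1}-x^k}.
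\end{gather*}
Then $\{x^k\}$ converges \cite[Theorem 2.9]{ABS}.
\item[(F2)] Let $X$ be a polyhedron and $\bar x=\Pi_X(z)$. Let $K$ be the intersection of the tangent cone of $X$ at $\bar x$ with $(z-\bar x)^\perp$. Then $\Pi_X(z+h)=\bar x+\Pi_K(h)$ for all small $h$. This is the reduction lemma \cite[Lemma 2E.4]{DR}.
\end{itemize}
By the \emph{face of a point} we mean the smallest face of the polyhedron that contains it.

\begin{lemma}\label{le:cone}
Let $K$ be a polyhedral cone in a Euclidean space, and let $M$ be self-adjoint and positive semidefinite. If $d^0\in K$ and $d^{k+1}=\Pi_K(Md^k)$, then the face of $d^k$ in $K$ is eventually constant.
\end{lemma}

\begin{proof}
We use induction on the dimension of the space. If some $d^k$ is zero, then so are all later ones. This includes dimension zero. Otherwise put $e^k:=d^k/\norm{d^k}$ and $r_k:=\norm{\Pi_K(Me^k)}>0$, so that $\Pi_K(Me^k)=r_ke^{k+1}$. The properties of the projection onto a cone give
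\begin{equation}\label{eq:power}
\langle Me^k,e\rangle\leq r_k\langle e^{k+1},e\rangle\quad\textrm{for all }e\in K,\qquad \langle Me^k,e^{k+1}\rangle=r_k.
\end{equation}
Thus $e^{k+1}$ maximizes $\langle Me^k,\cdot\rangle$ on $X:=\{e\in K~|~\norm{e}\leq1\}$. By the symmetry of $M$, we get $r_{k+1}\geq\langle Me^{k+1},e^k\rangle=r_k$.

For the concave function $\varphi(e):=-\frac12\langle Me,e\rangle$, it follows from \eqref{eq:power} that
\begin{equation*}
\varphi(e^k)-\varphi(e^{k+1})\geq\langle Me^k,e^{k+1}-e^k\rangle\geq r_k\big(1-\langle e^{k+1},e^k\rangle\big)\geq\frac{r_0}2\norm{e^{k+1}-e^k}^2.
\end{equation*}
Also $M(e^k-e^{k+1})\in\nabla\varphi(e^{k+1})+N_X(e^{k+1})$. By (F1), $e^k$ converges to a unit vector $\bar e$, and $\Pi_K(M\bar e)=\bar r\bar e$ for some $\bar r>0$.

Write $d^k=\alpha_k\bar e+w^k$ with $w^k\perp\bar e$. For large $k$ we have $\alpha_k>0$, and $w^k/\alpha_k\to0$. Let $K'$ be the cone given by (F2) for the projection of $M\bar e$ onto $K$. By homogeneity,
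\begin{equation*}
d^{k+1}=\alpha_k\bar r\bar e+\Pi_{K'}(Mw^k)\qquad\textrm{for all large }k.
\end{equation*}
The cone $K'$ contains $\pm\bar e$, so it is the orthogonal sum of $\R\bar e$ and $K'':=K'\cap\bar e^\perp$. With $Q$ the orthogonal projector onto $\bar e^\perp$, we obtain $w^{k+1}=\Pi_{K''}(QMw^k)$. The map $QM$ is self-adjoint and positive semidefinite on $\bar e^\perp$. By induction, the face of $w^k$ in $K''$ is eventually constant.

Consider an inequality $\langle a,\cdot\rangle\leq0$ defining $K$. If it is inactive at $\bar e$, it is inactive at $d^k$ for large $k$. If it is active at $\bar e$, then it is valid on $K''$ and $\langle a,d^k\rangle=\langle a,w^k\rangle$. Whether this number vanishes depends only on the face of $w^k$. So the active set at $d^k$ is eventually constant.
\eoproof
\end{proof}

\begin{theorem}\label{th:dca}
Let $\Omega$ be a polytope, $U\succ0$, $V\succeq0$ and $x^0\in\Omega$. Then the sequence \eqref{eq:dca} converges, and the face of $x^k$ in $\Omega$ is eventually constant. If all data are rational, then the limit is rational, and there is an algorithm that computes it exactly from $(\Omega,U,V,b,x^0)$.
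\end{theorem}

\begin{proof}
Convergence is known \cite{LeThi}. It follows from (F1), because $f(x^{k+1})\leq f(x^k)-\frac12\norm{x^{k+1}-x^k}^2$ and $M(x^k-x^{k+1})\in\nabla f(x^{k+1})+N_\Omega(x^{k+1})$.

The limit satisfies $x^\infty=\Pi_\Omega(Mx^\infty+b')$. By (F2), the differences $d^k:=x^k-x^\infty$ eventually satisfy $d^{k+1}=\Pi_K(Md^k)$ for a polyhedral cone $K$. The constraints of $\Omega$ that are inactive at $x^\infty$ are eventually inactive at $x^k$. The linear parts of the others give valid inequalities for $K$. Hence Lemma~\ref{le:cone} shows that the face of $x^k$ is eventually constant.

Now let the data be rational. For a face $F$, let $A_F(x)$ be the projection of $Mx+b'$ onto the affine hull of $F$, and let $N_F$ be the normal cone of $\Omega$ at the relative interior points of $F$. On the rational polyhedron
\begin{equation*}
X_F:=\{x~|~A_F(x)\in F,~ Mx+b'-A_F(x)\in N_F\}
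\end{equation*}
the iteration map coincides with the rational affine map $A_F$. For $k=0,1,\dots$, compute $x^k$ and its face $F$, and test whether
\begin{equation}\label{eq:test}
A_F^j(x^k)\in X_F\qquad\textrm{for all }j\geq0.
\end{equation}
If $x^{i+1}$ has face $F$, then $x^i\in X_F$. So the test succeeds once the face has become constant.

The test is decidable. The linear part of $A_F$ is $QM$ for an orthogonal projector $Q$. Its nonzero eigenvalues are those of $QMQ$, and hence they are positive. For $j\geq n$, the slack of each inequality of $X_F$ at $A_F^j(x^k)$ therefore has the form $\sum_iP_i(j)\lambda_i^j$. Here the $\lambda_i>0$ are distinct real algebraic numbers and the $P_i$ are polynomials with real algebraic coefficients, all of them computable. Either this sum is identically zero, or its leading term determines its sign beyond a computable index. Only finitely many $j$ remain to be checked.

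When \eqref{eq:test} holds, we have $x^{k+j}=A_F^j(x^k)$ for all $j$. Then $x^\infty$ is the limit, as $\sigma\uparrow1$, of $(1-\sigma)\sum_{j\geq0}\sigma^jA_F^j(x^k)$. This is an explicit rational function of $\sigma$ with rational coefficients, so the limit is rational and computable.
\eoproof
\end{proof}

\section{Conclusion}
Strong convexity, MFCQ and bounded multipliers ensure that SCP with DC constraints approaches KKT points, but they do not make the outcome predictable. Under these conditions, with four constraints $t\leq y^2$ and the natural decomposition, the exact iteration can simulate a universal machine, and its limit is undecidable. For DCA on quadratic programs over polytopes, in the setting of Theorem~\ref{th:dca}, the symmetry of the iteration rules this out. Changing the decomposition does not remove all difficulty, since Algorithm~1 remains exponentially slow in the worst case. We do not know whether the limit is undecidable with a single DC constraint, or when the linear independence constraint qualification holds everywhere.

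\end{document}
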